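\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\vecone}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Blk}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Lower Bound for Multi-Consensus Decentralized Gradient Descent with Arbitrary Nonnegative Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast \textit{multi-consensus decentralized gradient descent} (mcDGD) can converge when both its stepsizes and its numbers $k_t$ of consensus rounds are optimized. The local objectives are convex and $L$-smooth, their average is $\mu$-strongly convex, and the network has mixing rate $\nu$. For one stepsize rule, Ren, Michelusi and Larsson bound the transient error by $e^{-\xi_1\Lambda}$, where $\Lambda=\sum_t(1-\nu^{k_t})$ and $\xi_1<(\mu/L)^2$. We show that no nonnegative stepsizes can raise the worst-case exponent above order $\Lambda\sqrt{\mu/L}$, even with unlimited local steps and full knowledge of the problem. This holds for $L/\mu\ge64$, in sufficiently high dimension, on a family of networks that contains every slowed-down complete graph. Conversely, if the average objective is quadratic and the local objectives share a minimizer, explicit stepsizes attain an exponent of this order on every network and for every allocation $\{k_t\}$. For that class, and relative accuracy at most $\mu/L$, the two results determine the optimal communication--computation budget up to an absolute constant.
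\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, lower bounds, stepsize schedules, communication--computation budget
\end{IEEEkeywords}

\section{Introduction}

Decentralized gradient descent (DGD) minimizes an average of local objectives by interleaving gradient steps with averaging among neighbors~\cite{nedic2009}. The two operations have different costs, which motivates running $k_t$ consensus rounds at iteration $t$ and treating $\{k_t\}$ as a design variable~\cite{berahas2019,berahas2021}.

Ren, Michelusi and Larsson~\cite{ren2026} call this scheme multi-consensus DGD (mcDGD) and optimize $\{k_t\}$ under a budget. They require strong convexity only of the global objective. With stepsizes proportional to $1-\nu^{k_t}$, where $\nu$ is the mixing rate of the network, the transient part of their bound decays as $e^{-\xi_1\Lambda}$. Here
\begin{equation}\label{eq:Lambda}
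\Lambda:=\sum_{t=0}^{T-1}\bigl(1-\nu^{k_t}\bigr),
\end{equation}
and $\xi_1<Q^{-2}$, where $Q=L/\mu$ is the condition number. We call $\Lambda$ the \emph{total mixing} of the allocation. Other stepsizes, and iterations with $k_t=0$, are left open in~\cite{ren2026}.

It is not clear that $\Lambda$ should matter once the stepsizes are free. Long steps accelerate centralized gradient descent~\cite{young1953,altschuler2023}, and they can also compensate for a slow network: Section~\ref{sec:examples} gives a problem that mcDGD solves exactly with arbitrarily small $\Lambda$. We ask how much this freedom can gain in the worst case.

Several lower bounds are related to this question. On static networks, general first-order methods need order $\sqrt{Q/(1-\nu)}\ln(1/\epsilon)$ rounds to reach accuracy $\epsilon$~\cite{scaman2017}. Methods with additional memory attain this order~\cite{kovalev2020}, and do so up to a logarithmic factor when only the global objective is strongly convex~\cite{ye2023}. Lower bounds that are linear in the inverse spectral gap are known for time-varying networks~\cite{kovalev2021}; see~\cite{yarmoshik2026} for nonuniformly convex objectives on such networks. Closer in spirit to our result, \cite{olshevsky2011} shows that smooth, time-invariant averaging rules with one state per agent need order $N^2$ rounds on a line of $N$ agents. For DGD itself, \cite{larsson2025} gives tight contraction factors at a fixed stepsize, and \cite{michelusi2026} studies budgets under noise. Finally, \cite{ma2026,yeliu2026} limit what predetermined stepsize schedules can achieve in centralized smooth convex minimization.

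However, these results do not rule out that well-chosen stepsizes and many local steps give mcDGD the square-root dependence on $1-\nu$. To our knowledge, the bound below is the first to do so for all nonnegative stepsizes. It exceeds the general bound of~\cite{scaman2017} by a factor of order $1/\sqrt{1-\nu}$.

\textbf{Contributions:} 1) For $Q\ge64$, on networks with a flat slow mode (Definition~\ref{def:flat}), we construct one problem on which \emph{every} schedule with nonnegative stepsizes has relative error at least $\frac13e^{-12\Lambda/\sqrt Q}$, up to a term that vanishes as the dimension grows. Its global objective is quadratic, and its local objectives are piecewise quadratic with a common minimizer. 2) For all problems with a quadratic global objective and a common minimizer, we attain an exponent of order $\Lambda/\sqrt Q$, whatever the network and the allocation. 3) For this class we deduce the optimal budget up to an absolute constant, when $Q\ge64$ and $\epsilon\le1/Q$. Thus the dependence on the allocation in~\cite{ren2026} has the right order, while on this class $Q^{-2}$ can be improved to order $Q^{-1/2}$ and no further. For nonquadratic global objectives with a common minimizer, we only show that the best order lies between $Q^{-1}$ and $Q^{-1/2}$.

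\section{Multi-consensus DGD}

\subsection{System Model}

There are $N\ge2$ agents. Agent $n$ holds $f_n:\R^M\to\R$, and the global objective $F=\frac1N\sum_nf_n$ has minimizer $x^\star$. The iterates $x_{n,t}$ of the agents are the rows of $\bx_t\in\R^{N\times M}$, and $\nabla f(\bx_t)$ has rows $\nabla f_n(x_{n,t})$. Given a weight matrix $W$, mcDGD performs
\begin{equation}\label{eq:mcdgd}
\bx_{t+1}=W^{k_t}\bx_t-\eta_t\nabla f(\bx_t),\quad 0\le t<T.
\end{equation}
A \emph{schedule} consists of $T$, integers $k_t\ge0$, and stepsizes $\eta_t\ge0$ shared by all agents. There is no upper limit on $\eta_t$. Its cost is $Tc_{\rm comp}+Kc_{\rm comm}$, where $K=\sum_tk_t$.

Both $k_t=0$ and $\eta_t=0$ are allowed. Hence \eqref{eq:mcdgd} includes diffusion, NEAR-DGD~\cite{berahas2019}, and their versions with several local steps~\cite{berahas2021}.

\subsection{Notation and assumptions}

Let $\Pi=\vecone\vecone^\top/N$. We work in the setting of~\cite{ren2026}.

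\begin{assumption}\label{ass:net}
$W=W^\top$, $W\vecone=\vecone$, and $\nu:=\|W-\Pi\|_2<1$.
\end{assumption}

\begin{assumption}\label{ass:fun}
Every $f_n$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex.
\end{assumption}

Write $r_t=\nu^{k_t}$, with $\nu^0=1$, and let $\bar x_t$ be the average of the $x_{n,t}$. The total error, the consensus error and the heterogeneity are defined by
\begin{gather*}
\Err_t^2=\frac1N\sum_n\|x_{n,t}-x^\star\|^2,\quad
D_t^2=\frac1N\sum_n\|x_{n,t}-\bar x_t\|^2,\\
\zeta^2=\frac1N\sum_n\|\nabla f_n(x^\star)\|^2 .
\end{gather*}
Then $\Err_t^2=\|\bar x_t-x^\star\|^2+D_t^2$, and $\zeta=0$ means that the $f_n$ share a minimizer. In that case, for $\eta_t=\kappa(1-r_t)$ with $0<\kappa<1/(L(1+Q))$, Proposition~1 of~\cite{ren2026} gives
\begin{equation}\label{eq:source}
\Err_T\le\prod_{t<T}\bigl(1-\xi_1(1-r_t)\bigr)\Err_0\le e^{-\xi_1\Lambda}\Err_0,
\end{equation}
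where $0<\xi_1\le\kappa\mu<Q^{-2}$.

We use the standard inequality \cite[Thm.~2.1.5]{nesterov2004}
\begin{multline}\label{eq:coco}
f_n(x')\ge f_n(x)+\langle\nabla f_n(x),x'-x\rangle\\
+\tfrac1{2L}\|\nabla f_n(x')-\nabla f_n(x)\|^2 .
\end{multline}

\section{A Lower Bound for mcDGD}

\subsection{Networks}

We need a slowest mode of $W$ that has the same magnitude at many agents.

\begin{definition}\label{def:flat}
$W$ has a \emph{flat slow mode} if there are a set $S$ of at least $N/2$ agents, $d\in\{1,2\}$, and vectors $c_n\in\R^d$, of unit norm on $S$ and zero elsewhere, such that:
\begin{enumerate}
\item $\sum_{n'}[W]_{n,n'}c_{n'}=\nu c_n$ for all $n$;
\item $S$ splits into pairs with opposite vectors, and $\sum_{n\in S}c_nc_n^\top=(|S|/d)I$;
\item $W^k\vecone_S$ is constant on $S$ for every $k\ge0$, where $\vecone_S$ is the indicator vector of $S$.
\end{enumerate}
\end{definition}

The slowed-down complete graph $W=(1-\gamma)I+\gamma\Pi$, $0<\gamma\le1$, has this property with $\nu=1-\gamma$. Take any $2\lfloor N/2\rfloor$ agents for $S$, and give half of them $c_n=1$ and the others $c_n=-1$. So every $N\ge2$ and every $\nu\in[0,1)$ occur. Stars and rings are treated in Section~\ref{sec:examples}.

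\subsection{The hard problem}

The starting point is the chain of Nesterov~\cite{nesterov2004}, whose coordinates $u_1,u_2,\ldots$ can only be discovered in order. Chains with a dead zone of fixed width appear in~\cite{woodworth2016}. Here the algorithm sets the width itself. Any step that moves $u_i$ creates a proportional disagreement in an auxiliary variable $z_i$, and this disagreement hides $u_{i+1}$ until consensus has reduced it. A longer step enlarges both quantities by the same factor, so it does not help.

Fix $Q\ge64$ and an integer $m\ge1$, and set
\[
q=\frac{\sqrt Q-4}{\sqrt Q+4},\qquad \alpha=\frac{L}{8(1+q)^2}.
\]
The variable is $x=(u_1,\ldots,u_m,z_1,\ldots,z_m)$, with $u_i\in\R$ and $z_i\in\R^d$, so $M\le3m$. With the constants $u_0=1$ and $z_0=0$, put
\[
\hat u_i=u_i-qu_{i-1},\qquad \hat z_i=z_i+qz_{i-1}.
\]
Let $f_n=0$ for $n\notin S$. For $n\in S$, let
\begin{equation}\label{eq:hard}
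f_n(x)=\frac\alpha2\sum_{i=1}^m\Bigl[(2c_n^\top\hat z_i+\hat u_i)_+^2+(2c_n^\top\hat z_i-\hat u_i)_+^2\Bigr],
\end{equation}
where $(\cdot)_+=\max\{\cdot,0\}$.

\begin{lemma}[Properties of the problem]\label{lem:problem}
These objectives satisfy Assumption~\ref{ass:fun}. Moreover, $F$ is quadratic, $\zeta=0$, and $x^\star$ is given by $u_i=q^i$, $z_i=0$.
\end{lemma}

\begin{proof}
The linear parts of $u\mapsto\hat u$ and $z\mapsto\hat z$ have singular values in $[1-q,1+q]$. For $n\in S$, the function $f_n$ is the convex, $\alpha$-smooth function $\frac\alpha2\|(\cdot)_+\|^2$ composed with an affine map. Since
\[
(2c_n^\top\hat z_i+\hat u_i)^2+(2c_n^\top\hat z_i-\hat u_i)^2\le8\|\hat z_i\|^2+2\hat u_i^2,
\]
the linear part of that map has squared norm at most $8(1+q)^2$. Hence $f_n$ is convex and $L$-smooth.

Add the objectives of two agents with opposite $c_n$, and use $(a)_+^2+(-a)_+^2=a^2$. Property~2 of Definition~\ref{def:flat} then gives
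\[
F(x)=\frac{\alpha|S|}{2N}\sum_{i=1}^m\Bigl(\hat u_i^2+\frac4d\|\hat z_i\|^2\Bigr).
\]
The Hessian of this quadratic is at least $\frac\alpha2(1-q)^2I=\mu I$. At the stated point $\hat u=0$ and $\hat z=0$, so every $f_n$ attains its minimum there.
\end{proof}

\subsection{Dynamics and lower bound}

Let $K_t=k_0+\cdots+k_{t-1}$. Let $\beta(k)$ be the value of $W^k\vecone_S$ on $S$. Then $\beta(k)=\vecone_S^\top W^k\vecone_S/|S|$, so $|\beta(k)|\le1$.

\begin{lemma}[Reduced dynamics]\label{lem:dynamics}
Start from $\bx_0=0$. There are scalars $u_{i,t}$, $w_{i,t}$, $p_{i,t}$, $g_{i,t}$ such that, at iteration $t$, every agent $n\in S$ has
\[
u_i=u_{i,t},\quad z_i=-w_{i,t}c_n,\quad
\partial_{u_i}f_n=p_{i,t},\quad\nabla_{z_i}f_n=g_{i,t}c_n .
\]
They satisfy $g_{i,t}\ge2|p_{i,t}|$ and
\begin{equation}\label{eq:unrolled}
\begin{aligned}
u_{i,t}&=-\sum_{s<t}\eta_s\,\beta(K_t-K_{s+1})\,p_{i,s},\\
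w_{i,t}&=\sum_{s<t}\eta_s\,\nu^{K_t-K_{s+1}}g_{i,s}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $t$. By \eqref{eq:mcdgd},
\begin{equation}\label{eq:sum}
\bx_t=-\sum_{s<t}\eta_sW^{K_t-K_{s+1}}\nabla f(\bx_s).
\end{equation}
Suppose that the gradients before iteration $t$ have the stated form. They vanish outside $S$, so properties~1 and~3 of Definition~\ref{def:flat} give the stated form of the iterates, together with \eqref{eq:unrolled}.

Put $u_{0,t}=1$ and $w_{0,t}=0$. Since $\|c_n\|=1$, the two positive parts in the $i$th term of \eqref{eq:hard} equal
\begin{equation}\label{eq:activity}
a^\pm_{i,t}=\bigl(\pm(u_{i,t}-qu_{i-1,t})-2(w_{i,t}+qw_{i-1,t})\bigr)_+
\end{equation}
for all $n\in S$. With $a^\pm_{m+1,t}=0$, differentiation gives
\begin{equation}\label{eq:pg}
\begin{aligned}
p_{i,t}&=\alpha\bigl(a^+_{i,t}-a^-_{i,t}-qa^+_{i+1,t}+qa^-_{i+1,t}\bigr),\\
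g_{i,t}&=2\alpha\bigl(a^+_{i,t}+a^-_{i,t}+qa^+_{i+1,t}+qa^-_{i+1,t}\bigr).
\end{aligned}
\end{equation}
These do not depend on $n$, and $g_{i,t}\ge2|p_{i,t}|$.
\end{proof}

\begin{proposition}[Lower bound on the convergence error]\label{prop:lower}
Let $Q\ge64$, and let $W$ satisfy Assumption~\ref{ass:net} and have a flat slow mode. On problem \eqref{eq:hard} with $\bx_0=0$, every schedule with $k_t\ge0$ and $\eta_t\ge0$ satisfies
\begin{equation}\label{eq:lower}
\frac{\Err_T}{\Err_0}\ge\frac13\,e^{-12\Lambda/\sqrt Q}-e^{-8m/\sqrt Q}.
\end{equation}
\end{proposition}

\begin{proof}
For $1\le i\le m$, let $\tau_i$ be the first $t<T$ at which $a^+_{l,t}+a^-_{l,t}>0$ for some $l\ge i$. Set $\tau_i=\infty$ if there is no such $t$. Then $\tau_1\le\tau_2\le\cdots$, and by \eqref{eq:pg},
\begin{equation}\label{eq:silent}
p_{l,s}=g_{l,s}=0\quad\text{for } l\ge i,\ s<\min\{\tau_i,T\}.
\end{equation}
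We claim that, whenever $\tau_{i+1}<\infty$,
\begin{equation}\label{eq:wait}
\sum_{\tau_i\le s<\tau_{i+1}}(1-r_s)>\frac34 .
\end{equation}
Suppose not, and put $t=\tau_{i+1}$. For $\tau_i\le s<t$,
\[
\nu^{K_t-K_{s+1}}\ge\prod_{\tau_i\le s'<t}r_{s'}\ge1-\sum_{\tau_i\le s'<t}(1-r_{s'})\ge\frac14 .
\]
Let $l\ge i$. By \eqref{eq:silent}, only these $s$ contribute to $u_{l,t}$ and $w_{l,t}$ in \eqref{eq:unrolled}. Since $\eta_s\ge0$,
\[
2w_{l,t}\ge\frac12\sum_{s<t}\eta_sg_{l,s}\ge\sum_{s<t}\eta_s|p_{l,s}|\ge|u_{l,t}| .
\]
By \eqref{eq:activity}, $a^\pm_{l,t}=0$ for all $l\ge i+1$. This contradicts $t=\tau_{i+1}$ and proves \eqref{eq:wait}.

Let $i_\star$ be the number of finite $\tau_i$. The ranges in \eqref{eq:wait} are disjoint, so $i_\star\le1+\frac43\Lambda$. By \eqref{eq:sum} and \eqref{eq:silent}, the coordinates $u_l$ with $l>i_\star$ are zero at all agents up to time $T$. Therefore
\[
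\frac{\Err_T^2}{\Err_0^2}\ge\frac{\sum_{l=i_\star+1}^mq^{2l}}{\sum_{l=1}^mq^{2l}}
=\frac{q^{2i_\star}-q^{2m}}{1-q^{2m}}\ge(q^{i_\star}-q^m)^2,
\]
and so $\Err_T/\Err_0\ge q^{1+4\Lambda/3}-q^m$.

Finally, $2a\le\ln\frac{1+a}{1-a}\le2a\ln3$ on $[0,\frac12]$, by convexity. Taking $a=4/\sqrt Q$ gives $8\le\sqrt Q\ln(1/q)\le9$. Together with $q\ge\frac13$, this yields \eqref{eq:lower}.
\end{proof}

\begin{remark}
The problem does not depend on the schedule. Hence \eqref{eq:lower} also covers line searches, random schedules, and schedules tuned to this very problem. The proof only counts zero coordinates, so each agent may output any linear combination of the iterates. It also applies when $\eta_t\nabla f(\bx_t)$ is replaced by a local momentum term $\sum_{s\le t}\eta_{t,s}\nabla f(\bx_s)$ with $\eta_{t,s}\ge0$, because such sums preserve both $g\ge2|p|$ and \eqref{eq:silent}.
\end{remark}

\section{Optimizing the stepsizes}

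We now show that the exponent in \eqref{eq:lower} has the right order on a class that contains \eqref{eq:hard}. In the first three subsections, $F$ is quadratic with Hessian $A$, while the $f_n$ need not be quadratic. In the lemmas and proofs of these subsections we rescale so that $L=1$. Then $Q^{-1}I\preceq A\preceq I$.

\subsection{Error dynamics}

Let $y_t=A^{1/2}(\bar x_t-x^\star)$. As in~\cite{jakovetic2014}, we treat the average of the local gradients as an inexact gradient of $F$. The point of the next lemma is that the resulting perturbation carries a factor $A$.

\begin{lemma}[Error dynamics]\label{lem:step}
There are vectors $v_t$ with $\|v_t\|\le D_t$ such that
\begin{align}
y_{t+1}&=(I-\eta_tA)y_t-\eta_tAv_t,\label{eq:y}\\
D_{t+1}&\le r_tD_t+\eta_t\bigl(D_t+\|y_t\|+\zeta\bigr).\label{eq:D}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $t$ and let $\delta=\frac1N\sum_n\nabla f_n(x_n)-\nabla F(\bar x)$. Averaging \eqref{eq:mcdgd} gives \eqref{eq:y} with $v=A^{-1/2}\delta$. For any vector $b$, convexity and smoothness at $x_n$ give
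\[
f_n(\bar x+b)-f_n(\bar x)\ge\langle\nabla f_n(x_n),b\rangle-\tfrac12\|x_n-\bar x\|^2 .
\]
Averaging over $n$ yields $\frac12b^\top Ab\ge\langle\delta,b\rangle-\frac12D^2$. The choice $b=A^{-1}\delta$ shows that $\|v\|\le D$.

Next, averaging \eqref{eq:coco} gives
\[
\frac1N\sum_n\|\nabla f_n(\bar x)-\nabla f_n(x^\star)\|^2\le2\bigl(F(\bar x)-F(x^\star)\bigr),
\]
and the right side equals $\|y\|^2$. So the root mean square of the $\|\nabla f_n(x_n)\|$ is at most $D+\|y\|+\zeta$. Applying $I-\Pi$ to \eqref{eq:mcdgd} gives \eqref{eq:D}.
\end{proof}

\subsection{A stable sequence of long steps}

To a list of stepsizes we attach the polynomial $\prod(1-\eta h)$, where $\eta$ runs over the list. Bounds on a list always refer to the modulus of this polynomial at a point $h\in(0,1]$.

Let $\varphi_0(h)=h$ and $\varphi_{i+1}=4\varphi_i(1-\varphi_i)$. Then $0\le\varphi_i\le\min\{1,4^ih\}$. For $a\in(0,1]$, put $a_\pm=(1\pm\sqrt{1-a})/2$, so that
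\[
a_++a_-=1,\quad a_+a_-=a/4,\quad a_+\ge1/2,\quad a_-\ge a/4 .
\]
The \emph{block} $\Blk_0(a)$ is the single stepsize $1/a$. The block $\Blk_i(a)$ is $\Blk_{i-1}(a_+)$ followed by $\Blk_{i-1}(a_-)$. By induction, $\Blk_i(a)$ has length $2^i$ and polynomial $1-\varphi_i/a$. This is the recursive ordering of Chebyshev steps due to Lebedev and Finogenov~\cite{lebedev1971}, whose stability is studied in~\cite{agarwal2021}. We need bounds that depend on $h$, and prove them directly.

Let $\theta_1,\theta_2,\ldots$ consist of a zero followed by $\Blk_0(1),\Blk_1(1),\ldots$, so that $\Blk_i(1)$ occupies positions $2^i+1$ to $2^{i+1}$. Write
\[
P_{s,l}(h)=\prod_{s<l'\le l}(1-\theta_{l'}h).
\]
Let $\omega(l)$ be the largest $i$ such that $2^i$ divides $l$, and let $\omega(s,l)=\max_{s<l'\le l}\omega(l')$.

\begin{lemma}[Partial products]\label{lem:partial}
For $h\in(0,1]$, $j\ge0$ and $0\le s<l$:
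\begin{enumerate}
\item $|P_{0,l}|\le1$ and $|P_{0,2^j}|\le1/(4^jh)$;
\item $\theta_l\le2\cdot4^{\omega(l)}$;
\item $|P_{s,l}|\le\max\{1,2\cdot4^{\omega(s,l)}h\}^{3/2}$;
\item for given $l$ and $i$, at most $2^i$ values of $s$ have $\omega(s,l)=i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\Blk_i(a)$ \emph{good} if $a\ge\frac12$. A good block is bounded by $1$. By induction, a proper prefix of any block is a concatenation of good blocks, so it is also bounded by $1$. Moreover, $P_{0,2^j}=\prod_{i<j}(1-\varphi_i)=\varphi_j/(4^jh)$. This proves part~1.

Put $C_i=\max\{1,2\cdot4^ih\}^{1/2}$. We claim that every suffix of $\Blk_i(a)$ is bounded by
\begin{equation}\label{eq:suffix}
C_i\max\{1,4^ih/a\}.
\end{equation}
This is clear for $i=0$. For $i\ge1$, a suffix contained in the second half obeys \eqref{eq:suffix} by induction, because $a_-\ge a/4$. Any other suffix is a suffix of the first half followed by the whole second half. It is therefore bounded by
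\[
C_{i-1}\max\{1,2\cdot4^{i-1}h\}\max\{1,4\varphi_{i-1}/a\}.
\]
If $2\cdot4^{i-1}h\le1$, use $\varphi_{i-1}\le4^{i-1}h$. Otherwise use $\varphi_{i-1}\le1$ and $C_i=2C_{i-1}$. Both cases give \eqref{eq:suffix}. In particular, a suffix of a good block $\Blk_i$ is bounded by $C_i^3$.

Now consider a position $l'$ with $\omega(l')=i$. The $2^i$ entries after it form a block. The $2^i$ entries ending at it form a good block, unless $l'=2^i$, in which case they are $0,\Blk_0(1),\ldots,\Blk_{i-1}(1)$. The last entry of $\Blk_i(a)$ is at most $4^i/a$, which proves part~2.

Let $l'\in(s,l]$ attain $i=\omega(s,l)$. Both $l'\pm2^i$ are multiples of $2^{i+1}$, so
\[
l'-2^i\le s<l'\le l<l'+2^i .
\]
Thus $P_{l',l}$ belongs to a proper prefix of a block. Apart from a possible zero entry, $P_{s,l'}$ belongs to a suffix of a good block of length at most $2^i$, followed by zero or more good blocks. This proves part~3. Finally, $l'$ is the only multiple of $2^i$ in $(l-2^i,l]$, so the same inequalities prove part~4.
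\end{proof}

Part~3 still allows perturbations to grow polynomially, and suppressing this by consensus alone would cost a factor $\ln Q$. We avoid that factor by inserting a small number of damping steps. Define \emph{stage} $l$ as the entry $\theta_l$ followed by three copies of the list $\theta_1,\ldots,\theta_{2^j}$, where $j=\lceil0.9\,\omega(l)\rceil$. Let $G_{s,l}$ be the polynomial of stages $s+1,\ldots,l$, with $G_{l,l}=1$.

\begin{lemma}[Bounded sensitivity]\label{lem:sens}
For every $l\ge1$, we have $|G_{0,l}|\le|P_{0,l}|$ on $(0,1]$ and
\[
\sum_{s=1}^{l}\ \sup_{0<h\le1}h\,|G_{s,l}(h)|\le11 .
\]
With $i=\omega(l)$, the number $\Gamma_i=4\cdot8^i$ bounds the length of stage $l$, each of its entries, and every list of consecutive entries in it.
\end{lemma}

\begin{proof}
The inserted lists are bounded by $1$, which gives the first claim. Let $s<l$, $i=\omega(s,l)$ and $j=\lceil0.9i\rceil\le i$. By Lemma~\ref{lem:partial},
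\[
h|G_{s,l}|\le h\max\{1,2\cdot4^ih\}^{3/2}\min\{1,1/(4^jh)\}^3 .
\]
The right side increases up to $h=4^{-j}$ and decreases afterwards. Its maximum is $2^{3/2+3i-5j}\le2^{3/2-3i/2}$. By part~4, the sum is at most $1+2^{3/2}\sum_{i\ge0}2^{-i/2}<11$.

Now let $i=\omega(l)$. Stage $l$ has at most $1+3\cdot2^i$ entries, each at most $2\cdot4^i$. A list of consecutive entries starts inside one of the four pieces of the stage and continues with prefixes of later pieces. By parts~1 and~3, it is bounded by $(2\cdot4^i)^{3/2}\le\Gamma_i$.
\end{proof}

\subsection{A matching upper bound}

The next result also allows $\zeta>0$. The parameter $\sigma$ trades speed against the error floor, and for $\zeta=0$ one takes $\sigma=0$.

\begin{proposition}[Upper bound for quadratic $F$]\label{prop:upper}
There is an absolute constant $C$ with the following property. For every allocation $\{k_t\}$ and every $\sigma\ge0$, there are stepsizes $\eta_t\ge0$, depending only on $L,\mu,\nu,\sigma$ and $\{k_t\}$, such that
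\[
\Err_T\le4\sqrt Q\left[\exp\Bigl(-\frac{\Lambda}{C(1+\sigma)\sqrt Q}\Bigr)\Err_0+\frac{e^{-\sigma}\zeta}{L}\right]
\]
whenever Assumptions~\ref{ass:net} and~\ref{ass:fun} hold and $F$ is quadratic.
\end{proposition}

\begin{proof}
\emph{The stepsizes.} Divide the iterations into consecutive \emph{slots}, each a shortest run with $\sum(1-r_t)\ge1$. The sum over a slot is less than $2$, so there are at least $(\Lambda-1)/2$ complete slots. A slot is \emph{idle} if all its stepsizes are zero. An idle slot leaves $y$ unchanged and multiplies $D$ by at most $\prod r_t\le e^{-1}$.

Let $J$ be the least integer with $4^J\ge4Q$. A \emph{cycle} executes stages $1,\ldots,2^J$ in order. An entry $\eta$ of stage $l$, with $i=\omega(l)$, uses $2n_i+1$ slots, where
\[
n_i=\lceil\sigma+\ln(44\Gamma_i^3)\rceil\le\sigma+7i+9 .
\]
The first iteration of the middle slot has stepsize $\eta$, and all other stepsizes in these slots are zero. We run as many complete cycles as fit and set the remaining stepsizes to zero.

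\emph{One stage.} Let $b\ge e^{-\sigma}\zeta$, and suppose that stage $l$ starts with $\|y\|\le2b$ and $D\le b$. We claim that it ends with $D\le b/2$ and replaces $y$ by
\begin{equation}\label{eq:stage}
G_{l-1,l}(A)\,y+A\tilde v_l,\qquad\|\tilde v_l\|\le b/44 .
\end{equation}
Write $\Gamma=\Gamma_i$ and $\rho=e^{-n_i}\le e^{-\sigma}/(44\Gamma^3)$. We use induction over the entries of the stage. Suppose that each entry so far started with $D\le b$. Then $D\le\rho b$ when its gradient step was taken. By \eqref{eq:y}, that step added to $y$ a perturbation $Av$ with $\|v\|\le\Gamma\rho b$.

There are at most $\Gamma$ such steps. The later steps commute with $A$, and by Lemma~\ref{lem:sens} they enlarge each $v$ by a factor of at most $\Gamma$. So the accumulated perturbation is $A\tilde v$ with $\|\tilde v\|\le\Gamma^3\rho b\le b/44$. In particular, the norm of $y$ has stayed below $2\Gamma b+b/44\le3\Gamma b$. By \eqref{eq:D}, the current entry ends with
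\[
D\le\rho\bigl(b+\Gamma(b+3\Gamma b+\zeta)\bigr)\le6b/44\le b/2 .
\]
This completes the induction and proves the claim.

\emph{One cycle.} Suppose that a cycle starts with $\|y\|\le b$ and $D\le b$. By \eqref{eq:stage} and induction on $l$, stage $l$ ends at
\[
G_{0,l}(A)\,y+\sum_{s=1}^lAG_{s,l}(A)\,\tilde v_s .
\]
Indeed, by Lemmas~\ref{lem:partial} and~\ref{lem:sens} this vector has norm at most $b+11b/44\le2b$, so the claim applies to the next stage. For $l=2^J$, the first term has norm at most $4^{-J}Qb\le b/4$. Hence the cycle ends with $\max\{\|y\|,D\}\le b/2$.

\emph{Counting.} At most $2^{J-i}$ stages have $\omega(l)=i$, and $2^J<4\sqrt Q$. So a cycle uses at most
\[
\sum_{i=0}^J2^{J-i}\bigl(1+6\cdot2^{0.9i}\bigr)(2n_i+1)\le X:=C'(1+\sigma)\sqrt Q
\]
slots, with an absolute constant $C'\ge1$. The number $\ell$ of complete cycles is therefore at least $\Lambda/(2X)-3/2$. Initially $\max\{\|y_0\|,D_0\}\le\Err_0$, so
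\[
\max\{\|y_T\|,D_T\}\le\max\{2^{-\ell}\Err_0,\ e^{-\sigma}\zeta\}.
\]
Since $\Err_T^2\le Q\|y_T\|^2+D_T^2$, the result follows with $C=2C'/\ln2$ after undoing the scaling $L=1$.
\end{proof}

The constant $C$ obtained here is large. The construction identifies the order of the exponent and is not meant as a practical rule.

\subsection{Nonquadratic global objectives}

For general $F$ we do not match \eqref{eq:lower}. We can, however, improve \eqref{eq:source} by a factor of order $Q$, using the rule of~\cite{ren2026} with a larger $\kappa$.

\begin{proposition}[Upper bound for general $F$]\label{prop:general}
Let Assumptions~\ref{ass:net} and~\ref{ass:fun} hold with $\zeta=0$, and let $\eta_t=\kappa(1-r_t)$ with $\kappa=1/(L+\mu)$. Then $\Err_T\le e^{-\Lambda/(4Q)}\Err_0$.
\end{proposition}

\begin{proof}
Let $\tilde\bx_t$ have rows $x_{n,t}-x^\star$. Then
\begin{multline*}
\tilde\bx_{t+1}=\bigl(W^{k_t}-(1-r_t)\Pi\bigr)\tilde\bx_t\\
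+(1-r_t)\bigl(\Pi\tilde\bx_t-\kappa\nabla f(\bx_t)\bigr),
\end{multline*}
and the matrix in the first term has norm $r_t$. To bound the second term, drop the index $t$ and write $e=\bar x-x^\star$ and $g_n=\nabla f_n(x_n)$. Inequality \eqref{eq:coco}, with $x=x_n$ and $x'=x^\star$, and smoothness at $x_n$ give
\[
\langle g_n,e\rangle\ge f_n(\bar x)-f_n(x^\star)+\frac{\|g_n\|^2}{2L}-\frac L2\|x_n-\bar x\|^2 .
\]
Using $\kappa\le1/L$ and the strong convexity of $F$, we obtain
\begin{align*}
\frac1N\sum_n\|e-\kappa g_n\|^2&\le(1-\kappa\mu)\|e\|^2+\kappa LD^2\\
&=\frac{Q}{Q+1}\,\Err^2\le\Bigl(1-\frac1{4Q}\Bigr)^2\Err^2 .
\end{align*}
Hence $\Err_{t+1}\le\bigl(1-\frac{1-r_t}{4Q}\bigr)\Err_t$, and the result follows.
\end{proof}

\section{Optimizing the budget}

Propositions~\ref{prop:lower} and~\ref{prop:upper} depend on the allocation only through $\Lambda$. Since $1-\nu^k$ is concave in $k$, equal allocation, up to rounding, maximizes $\Lambda$ for given $T$ and $K$. The allocation proposed in~\cite{ren2026} therefore optimizes both bounds. We can now also choose $T$ and $K$, which is the second stage of the design problem posed there.

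Let $R^\star$ be the infimum of the costs of the schedules that guarantee $\Err_T\le\epsilon\Err_0$ for all networks with mixing rate $\nu$, all initial points, and all problems, in any dimension, that satisfy Assumption~\ref{ass:fun} with quadratic $F$ and $\zeta=0$.

\begin{proposition}[Optimal budget]\label{prop:budget}
For $Q\ge64$, $0<\epsilon\le1/Q$ and $0\le\nu<1$,
\[
R^\star=\varTheta\!\left(\Bigl(c_{\rm comp}+\frac{c_{\rm comm}}{1-\nu}\Bigr)\sqrt Q\,\ln\frac1\epsilon\right),
\]
with absolute constants. This order is attained with $k_t\equiv\lceil1/(1-\nu)\rceil$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:lower} on the slowed-down complete graph and let $m\to\infty$. Since $1-\nu^k\le\min\{1,(1-\nu)k\}$, every such schedule satisfies
\begin{equation}\label{eq:TK}
\min\{T,(1-\nu)K\}\ge\Lambda\ge\frac{\sqrt Q}{12}\ln\frac1{3\epsilon}.
\end{equation}
This gives the lower bound. For $k_t\equiv\lceil1/(1-\nu)\rceil$ we have $\Lambda\ge(1-e^{-1})T$ and $K\le2T/(1-\nu)$. By Proposition~\ref{prop:upper} with $\sigma=0$, it suffices to take $T=\mathcal O(\sqrt Q\ln(Q/\epsilon))$. Finally, $\ln(Q/\epsilon)\le2\ln(1/\epsilon)$.
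\end{proof}

In particular, even when computation is free, iterations with $k_t=0$ reduce this worst-case budget by at most a constant factor.

\section{Examples}\label{sec:examples}

We illustrate the results on the three topologies used in~\cite{ren2026}.

\begin{itemize}
\item \emph{Slowed-down complete graph.} Slow mixing alone does not imply a lower bound. Take $f_n(x)=\frac L2\|x-b_n\|^2$, and let $(k_t,L\eta_t)$ run through
\[
(0,1),\quad(1,0),\quad(0,2),\quad(0,1+1/\gamma).
\]
The first iteration gives $x_n=b_n$. The second gives $x_n-b_n=\gamma(x^\star-b_n)$. The last two multiply $x_n-b_n$ by $1/\gamma$. So every agent reaches $x^\star$ exactly, with $K=1$ and $\Lambda=\gamma$. On the same network, a guarantee for all the problems \eqref{eq:hard} requires $K\ge\frac{\sqrt Q}{12\gamma}\ln\frac1{3\epsilon}$.

\item \emph{Star graph.} Let $N\ge3$, and give every edge the weight $w\in(0,1/N]$, so that $\nu=1-w$. Take $2\lfloor(N-1)/2\rfloor$ leaves for $S$, with $c_n=\pm1$ in equal numbers. This is a flat slow mode, since permuting $S$ preserves $W$. Hence \eqref{eq:TK} holds and gives $K\ge\frac{N\sqrt Q}{12}\ln\frac1{3\epsilon}$.

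\item \emph{Ring graph.} Let $N\ge4$ be even, and give every edge the weight $w\in(0,1/4]$. Then $1-\nu=2w(1-\cos\frac{2\pi}N)\le\pi^2/N^2$. Taking all agents for $S$, with $c_n=(\cos\frac{2\pi n}N,\sin\frac{2\pi n}N)$, gives a flat slow mode. Hence $K\ge\frac{N^2\sqrt Q}{12\pi^2}\ln\frac1{3\epsilon}$. In contrast, agents that store and forward gradients can average them exactly in $N/2$ rounds. With Nesterov's method~\cite{nesterov2004}, they need only $\mathcal O(N\sqrt Q\ln(Q/\epsilon))$ rounds.
\end{itemize}

\section{Conclusion and Future Work}

When the local objectives are only convex, the worst-case progress of mcDGD with nonnegative stepsizes is limited by the total mixing $\Lambda$, however long the steps and however many of them are local. For quadratic global objectives with a common local minimizer, the best exponent has order $\Lambda\sqrt{\mu/L}$, and equal allocation attains the optimal budget up to a constant factor.

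Three questions remain open. Our lower bound uses the sign of the stepsizes, and we do not know whether negative steps can beat it. It also uses piecewise quadratic local objectives, so it does not cover problems in which every $f_n$ is quadratic. Finally, for nonquadratic $F$, a factor of order $\sqrt Q$ separates the exponents in Propositions~\ref{prop:lower} and~\ref{prop:general}.

\end{document}
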